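\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pvar}{p_{\mathrm{var}}}
\newcommand{\pavg}{p_{\mathrm{avg}}}
\newcommand{\pmin}{p_{\mathrm{min}}}
\newcommand{\fedavg}{\texttt{FedAvg}}
\newcommand{\fedvarp}{\texttt{FedVARP}}
\newcommand{\fedstale}{\texttt{FedStale}}

\title{FedStale in three lemmas:\\ a short convergence proof for stale client updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

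\begin{document}
\maketitle

\begin{abstract}
A federated server can make up for absent clients by reusing the last update that each of them sent. The \fedstale{} algorithm of Rodio and Neglia gives these stale updates a weight $\beta\in[0,1]$ and contains \fedavg{} and \fedvarp{} as its endpoints. Its convergence proof, for non-convex objectives and unequal participation probabilities, takes eleven lemmas and a tuned Lyapunov function. We give a self-contained proof with three short lemmas and no Lyapunov function. We average over rounds before combining clients, after which one telescoping identity controls every effect of the memory. The proof covers the stated range of learning rates, and it removes the ratio of average to minimum participation probability from the error terms. The main-text statement of the original theorem omits a step-size cap and some error terms that appear in its supplementary proof. We restore them, and show by counterexamples that each is necessary.
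\end{abstract}

\section{Introduction}

In federated learning, many devices train one model while their data stay where they were collected. Under \fedavg{}~\cite{fedavg}, each available client takes several stochastic gradient steps, and a server averages the results. Clients hold different data, and some are available much more often than others. Dividing each update by its sender's participation probability keeps the average unbiased, but can make its variance large.

\fedvarp{}~\cite{fedvarp} lowers this variance in the manner of \texttt{SAGA}~\cite{saga}: the server stores every client's latest update and uses it as a control variate. Rodio and Neglia~\cite{fedstale} observed that very old updates can do harm, and proposed \fedstale{}, which discounts the memory by a factor $\beta$. Their main result~\cite[Theorem~1]{fedstale} is an upper bound on the gradient norm for every $\beta$ and every choice of participation probabilities.

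The difficulty in proving such a bound is a feedback loop. The variance of the update depends on how far the model has moved since each client last took part, and that distance depends on the variance. The existing proof closes the loop one round at a time, through a Lyapunov function with three parameters to tune and a separate treatment of the first round.

This leads us to two questions:\\
\emph{1) Can the loop be closed directly, with no loss in the bound or in the range of learning rates?\\
2) Which terms of the bound belong to the algorithm, and which come from its analysis?}

\medskip\noindent\textbf{Our contributions.}\\
1) We prove the convergence theorem from three lemmas: a telescoping identity, a bound on the local steps, and a bound on staleness. No result of earlier work on federated learning is assumed.\\
2) We obtain a sharper bound. The two error terms of~\cite{fedstale} that grow with the ratio of average to minimum participation probability disappear.\\
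3) We determine what has to be added to the main-text statement of~\cite{fedstale}, which is false if read literally. It lacks a step-size cap that its proof uses, and noise and drift terms that its supplementary version contains. We prove the theorem with these restored, and show that none can be left out.

\medskip
Section~\ref{sec:problem} recalls the algorithm and its guarantee. Section~\ref{sec:idea} explains the idea of the proof and its relation to earlier arguments. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} closes. Appendix~\ref{app:upper} contains the whole proof, and Appendix~\ref{app:examples} the counterexamples.

\section{Problem Definition and Background}
\label{sec:problem}

There are $N$ clients with objectives $F_i:\R^d\to\R$. The goal is to minimize $F=\frac1N\sum_i F_i$, whose infimum $F^*$ is finite. We write $|\cdot|$ for the Euclidean norm.

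The initial model $w^1$ is fixed. In round $t$, client $i$ sets $w_i^{t,0}=w^t$ and uses samples $\xi_i^{t,0},\dots,\xi_i^{t,K-1}$ to compute
\begin{equation}
w_i^{t,k+1}=w_i^{t,k}-\eta_c\nabla F_i(w_i^{t,k},\xi_i^{t,k}),
\qquad
g_i^t=\frac1K\sum_{k=0}^{K-1}\nabla F_i(w_i^{t,k},\xi_i^{t,k}).
\label{eq:local}
\end{equation}
Let $\chi_i^t\in\{0,1\}$ indicate that client $i$ participates, which happens with probability $p_i>0$. As in~\cite{fedstale}, we define $g_i^t$ for all clients, although the server receives it only when $\chi_i^t=1$. Given a server learning rate $\eta_s$, put $\eta=\eta_s\eta_cK$. \fedstale{} starts with memories $h_i^1=0$ and iterates
\begin{equation}
\begin{gathered}
w^{t+1}=w^t-\eta\Delta^t,\qquad
\Delta^t=\frac\beta N\sum_i h_i^t+\frac1N\sum_i\frac{\chi_i^t}{p_i}\,(g_i^t-\beta h_i^t),\\
h_i^{t+1}=(1-\chi_i^t)\,h_i^t+\chi_i^t\,g_i^t .
\end{gathered}
\label{eq:alg}
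\end{equation}
The choices $\beta=0$ and $\beta=1$ give the unbiased versions of \fedavg{} and \fedvarp{}. Define
\[
\frac1\pvar=\frac1N\sum_i\frac{1-p_i}{p_i},\quad
\pavg=\frac1N\sum_i p_i,\quad
\pmin=\min_i p_i,\quad
H^{(1)}=\frac1N\sum_i|\nabla F_i(w^1)-h_i^1|^2 .
\]
The learning rates of~\cite[Theorem~1]{fedstale} are those with
\begin{equation}
\eta_c\le\frac1{8LK},\qquad
\eta_s\le\min\Bigl\{\frac{N\pvar}{12(1-\beta)^2},\ \frac{\pvar\,\pmin}{3\beta^2\pavg}\Bigr\},
\label{eq:rates}
\end{equation}
where division by zero gives $+\infty$. The constants $L$, $\sigma$ and $\sigma_g$ measure smoothness, gradient noise and data heterogeneity (Section~\ref{sec:analysis}). The main text of~\cite{fedstale} bounds $\min_{t\le T}\E|\nabla F(w^t)|^2$ by a constant multiple of
\begin{equation}
\begin{aligned}
&\frac{F(w^1)-F^*}{\eta T}
+\frac{\beta^2\eta LH^{(1)}}{\pvar\pmin T}
+\Bigl[\frac1N+\beta^2\frac\pavg\pmin\Bigr]\frac{\eta L\sigma^2}{K\pvar}\\
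&\qquad+\Bigl[\frac{(1-\beta)^2}N+\beta^2\eta_c^2L^2K(K-1)\frac\pavg\pmin\Bigr]\frac{\eta L\sigma_g^2}{\pvar}.
\end{aligned}
\label{eq:printed}
\end{equation}
The complete version, in the supplementary material of~\cite{fedstale}, also contains the noise term $\eta L\sigma^2/(NK)$ and the client drift term $\eta_c^2L^2(K-1)(\sigma^2+K\sigma_g^2)$. Its proof moreover uses $\eta L\le\frac12$, since Lemma~10 there sets a parameter equal to $\eta^2L$ and needs it to be at most $\eta/2$.

\section{The Reset Argument}
\label{sec:idea}

\subsection{A motivating example}

Consider the memory of a single client. By~\eqref{eq:alg},
\[
\E|h_i^{t+1}|^2=(1-p_i)\,\E|h_i^t|^2+p_i\,\E|g_i^t|^2 .
\]
Summing over $t\le T$ gives $\sum_t\E|h_i^t|^2\le\sum_t\E|g_i^t|^2$. The probability $p_i$ cancels, because an update is stored with probability $p_i$ and then kept for $1/p_i$ rounds on average.

Suppose that we average over clients first. To obtain a closed recursion we must then use the slowest decay rate, $\pmin$, while fresh noise enters at the mean rate, $\pavg$. This is how the ratio $\pavg/\pmin$ enters~\eqref{eq:printed}.

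\subsection{A norm on whole trajectories}

The example suggests summing over rounds from the outset. For random sequences $x=(x^t)$ and $y=(y^t)$ in $\R^d$, define
\begin{equation}
\ip xy=\frac1T\sum_{t=1}^T\E[x^t\cdot y^t],\qquad \norm x=\sqrt{\ip xx}.
\label{eq:norm}
\end{equation}
A symbol without its round index denotes the whole sequence. The quantity to be bounded is now the single number $G=\norm{\nabla F(w)}$.

Three sequences are attached to each client: the stored update, the error contained in that update, and the displacement of the model since the update was computed. Each is erased when the client participates, so each has the form
\[
y^{t+1}=(1-\chi_i^t)\,y^t+z^t .
\]
The computation of the example bounds all three. The feedback loop then becomes a linear inequality between numbers, in which the unknown reappears on the right with coefficient $\frac13$.

\subsection{Comparison to related work}

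\textbf{\fedvarp{} and \fedstale{}~\cite{fedvarp,fedstale}} are the closest works. The first treats uniform sampling, and the second adapts its Lyapunov function to unequal probabilities. Lemma~10 of~\cite{fedstale} imposes, inside its proof, the further condition
\[
48\beta^2\eta^2L^2(1-\pavg)(2-\pmin)\le\pvar\,\pmin^2 .
\]
This does not follow from~\eqref{eq:rates}. For $\beta=1$ and $p_i=p\to0$, it forces $\eta L=\cO(p^{3/2})$, whereas~\eqref{eq:rates} allows $\eta L$ of order $p$. Our proof does not need it. The recent analysis of \texttt{FedSteer}~\cite{fedsteer} keeps the same Lyapunov scheme and leaves the variance of the update as a term of its bound.

\medskip\noindent\textbf{Analyses of \texttt{SAGA}.} Tracking the distance from the current model to the point where a stored gradient was computed is an idea we take from Reddi et al.~\cite{reddi}; see also~\cite{horvath,scaffold}. Reddi et al.\ refresh the memory with a second, independent sample. In~\eqref{eq:alg} the same indicator moves the model and refreshes the memory, and we compute the resulting correlation exactly. Zhu, Heath and Mitra~\cite{zhu} give a short analysis of \texttt{SAG} and \texttt{SAGA} through a concentration bound on the delays and a windowed Lyapunov function. It concerns exact component gradients without local steps, and its step size loses a logarithmic factor, so it does not yield the theorem considered here.

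\medskip\noindent\textbf{Small-gain arguments.} Bounding norms of whole sequences around a loop is a classical method of control theory, which Nedi\'c, Olshevsky and Shi~\cite{diging} applied to distributed optimization. We use it with the norm~\eqref{eq:norm}. Our estimate for the local steps is the usual client drift bound~\cite{scaffold,fednova}, written in that norm.

\section{Convergence Analysis}
\label{sec:analysis}

The four assumptions are those of~\cite{fedstale}.

\begin{assumption}[Smoothness]\label{asm:smooth}
Every gradient $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient noise]\label{asm:noise}
Samples are drawn independently. For all $i$ and $w$, we have $\E_\xi\nabla F_i(w,\xi)=\nabla F_i(w)$ and $\E_\xi|\nabla F_i(w,\xi)-\nabla F_i(w)|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Data heterogeneity]\label{asm:data}
For all $i$ and $w$, we have $|\nabla F_i(w)-\nabla F(w)|\le\sigma_g$.
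\end{assumption}

\begin{assumption}[Participation]\label{asm:part}
The indicators $\chi_i^t\sim\mathrm{Bernoulli}(p_i)$ are independent of each other and of the samples.
\end{assumption}

\begin{theorem}[Convergence of \fedstale{}]\label{thm:main}
Let Assumptions~\ref{asm:smooth}--\ref{asm:part} hold, let $\beta\in[0,1]$, and let the learning rates satisfy~\eqref{eq:rates} and $\eta L\le\frac12$, where $\eta=\eta_s\eta_cK$. Then, for every $T\ge1$,
\begin{equation}
\begin{aligned}
\frac1T\sum_{t=1}^T\E|\nabla F(w^t)|^2
\le{}&\underbrace{\cO\Bigl(\frac{F(w^1)-F^*}{\eta T}\Bigr)}_{\text{initial model}}
+\underbrace{\cO\Bigl(\frac{\beta^2\eta LH^{(1)}}{\pvar\pmin T}\Bigr)}_{\text{initial memory}}
+\underbrace{\cO\Bigl(\Bigl[1+\frac1\pvar\Bigr]\frac{\eta L\sigma^2}{NK}\Bigr)}_{\text{gradient noise}}\\
&+\underbrace{\cO\Bigl(\frac{(1-\beta)^2\eta L\sigma_g^2}{N\pvar}\Bigr)}_{\text{data heterogeneity}}
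+\underbrace{\cO\Bigl(\eta_c^2L^2(K-1)(\sigma^2+K\sigma_g^2)\Bigr)}_{\text{client drift}},
\end{aligned}
\label{eq:main}
\end{equation}
with absolute implied constants. In particular, the same bound holds for $\min_{t\le T}\E|\nabla F(w^t)|^2$.
\end{theorem}

The bound~\eqref{eq:main} is~\eqref{eq:printed} with the supplementary noise and drift terms restored, and with both terms in $\pavg/\pmin$ deleted. Like~\cite[Theorem~1]{fedstale}, it is stated up to absolute constants. Remark~\ref{rem:supp} recovers the supplementary version in the same sense; we do not track its numerical constants.

The restored terms are often dominated by the others, and then the main-text bound holds unchanged.

\begin{corollary}[The main-text bound]\label{cor:printed}
In Theorem~\ref{thm:main}, suppose also that $\pvar\le1$ and $\eta_cL(K-1)\le(1-\beta)^2\eta_s/(N\pvar)$. Then the left side of~\eqref{eq:main} is at most an absolute constant times~\eqref{eq:printed}.
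\end{corollary}

Indeed, these conditions give $1+1/\pvar\le2/\pvar$ and $\eta_c^2L^2K(K-1)\le(1-\beta)^2\eta L/(N\pvar)$. In general, however, nothing that we restored can be omitted.

\begin{proposition}[Necessity of the restored parts]\label{prop:needed}
Theorem~\ref{thm:main} becomes false after any one of the following changes:
(a)~dropping the condition $\eta L\le\frac12$;
(b)~replacing $1+1/\pvar$ by $1/\pvar$;
(c)~deleting $K\sigma_g^2$ from the drift term;
(d)~deleting $\sigma^2$ from the drift term.
Each counterexample can be taken with all $p_i<1$, satisfies~\eqref{eq:rates}, and also violates the bound~\eqref{eq:printed}.
\end{proposition}

\subsection{The role of the weight $\beta$}

For \fedavg{} ($\beta=0$), the memory term of~\eqref{eq:main} vanishes. For \fedvarp{} ($\beta=1$), the heterogeneity term vanishes. If in addition $p_i=M/N$, the noise and drift terms agree with those that~\cite[Theorem~2]{fedvarp} obtains for $M$ uniformly sampled clients.

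Rodio and Neglia advise raising $\beta$ when data are more heterogeneous, and lowering it when participation is more uneven. Both recommendations are consistent with~\eqref{eq:main}. In our bound, the extra cost of storing a rare client's update lies in the initial memory term and in the admissible learning rates. The noise term is of the same order for all $\beta$.

\section{Conclusion}
\label{sec:conclusion}

Averaging over rounds, one client at a time, reduces the analysis of stale updates to a telescoping identity and the triangle inequality. This gives a short proof of the \fedstale{} upper bound, and shows that its error terms need not contain $\pavg/\pmin$. The argument relies on participation being independent across rounds, and we leave correlated availability open.

\appendix

\section{FedStale, Upper Bound}
\label{app:upper}

\subsection{Preliminaries}

We use the norm~\eqref{eq:norm}, with $G=\norm{\nabla F(w)}$. All norms below are finite, by induction on the steps, since gradients grow at most linearly and the noise has bounded variance. Call a sequence $y$ \emph{predictable} if $y^t$ is determined by the rounds before $t$. Abbreviate
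\[
a=\eta L,\qquad q_i=\frac{1-p_i}{p_i},\qquad v=\frac1N\sum_iq_i=\frac1\pvar,\qquad
s=\frac\sigma{\sqrt K},\qquad \varepsilon=\eta_cL\sqrt{K(K-1)} .
\]
Since $a\le\eta_s/8$, the hypotheses on the learning rates give
\begin{equation}
\varepsilon\le\frac18,\qquad a\le\frac12,\qquad
(1-\beta)^2\frac{av}N\le\frac1{96},\qquad
\beta^2av\le\frac{\pmin}{24\,\pavg}\le\frac1{24}.
\label{eq:small}
\end{equation}
With $g=\frac1N\sum_ig_i$ and $r_i=g_i-\beta h_i$, the update~\eqref{eq:alg} reads
\begin{equation}
\Delta=g+\frac1N\sum_i\Bigl(\frac{\chi_i}{p_i}-1\Bigr)r_i,
\qquad\text{so that}\qquad
\norm\Delta^2=\norm g^2+\frac1{N^2}\sum_iq_i\norm{r_i}^2 .
\label{eq:var}
\end{equation}
The second identity holds because the factors $\chi_i^t/p_i-1$ have mean zero and variance $q_i$, and are independent of each other, of the past, and of the samples of round $t$.

\subsection{Supporting Lemmas}

\begin{lemma}[Resets]\label{lem:reset}
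If $y$ is predictable and $y^{t+1}=(1-\chi_i^t)y^t+z^t$, then
\begin{equation}
p_i\norm y^2\le\frac{|y^1|^2}T+2\ip y{(1-\chi_i)z}+\norm z^2 .
\label{eq:reset}
\end{equation}
If moreover $z^t=\chi_i^tx^t$ with $x^t$ independent of $\chi_i^t$, then
\begin{equation}
\norm y\le\norm x+\frac{|y^1|}{\sqrt{p_iT}} .
\label{eq:hold}
\end{equation}
\end{lemma}

\begin{proof}
Squaring the recursion gives
\[
\E|y^{t+1}|^2=(1-p_i)\E|y^t|^2+2\E[y^t\cdot(1-\chi_i^t)z^t]+\E|z^t|^2 .
\]
Average over $t\le T$ and discard $\E|y^{T+1}|^2\ge0$ to get~\eqref{eq:reset}. When $z=\chi_ix$, the cross term vanishes and $\norm z^2=p_i\norm x^2$.
\end{proof}

Next, split each local update into gradient, drift and noise:
\[
g_i=\nabla F_i(w)+b_i+n_i,\qquad
b_i^t=\frac1K\sum_{k=0}^{K-1}\bigl(\nabla F_i(w_i^{t,k})-\nabla F_i(w^t)\bigr).
\]
Let $b$ and $n$ be the averages of $b_i$ and $n_i$ over clients, so that $g=\nabla F(w)+b+n$.

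\begin{lemma}[Local steps]\label{lem:local}
Put $B=\frac87(G+\sigma_g+s)$ and $\delta=\varepsilon B$. Then $n$ is orthogonal to every predictable sequence, and
\[
\norm{n_i}\le s,\qquad \norm n\le s/\sqrt N,\qquad \norm{b_i}\le\delta,\qquad\norm b\le\delta,\qquad \norm{g_i}\le B .
\]
\end{lemma}

\begin{proof}
The vector $n_i^t$ is the mean of the $K$ errors $\nabla F_i(w_i^{t,k},\xi_i^{t,k})-\nabla F_i(w_i^{t,k})$. Each error has mean zero given the past rounds, the other clients' samples, and the client's own earlier samples. The errors are therefore orthogonal to each other and to predictable sequences, which proves the claims about $n_i$ and $n$.

Let $D=L\max_{0\le k<K}\norm{w_i^{\cdot,k}-w}$, so that $\norm{b_i}\le D$. By~\eqref{eq:local}, each of these displacements is $-\eta_c$ times a sum of at most $K-1$ true gradients and as many orthogonal errors. Each such gradient has norm at most $G+\sigma_g+D$. Hence
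\[
D\le\eta_cL\bigl[(K-1)(G+\sigma_g+D)+\sqrt{K-1}\,\sigma\bigr]\le\varepsilon\,(G+\sigma_g+s+D).
\]
As $\varepsilon\le\frac18$, this gives $D\le\delta$. Finally, $\norm{g_i}\le G+\sigma_g+s+\delta\le\frac78B+\frac18B$.
\end{proof}

\begin{lemma}[Staleness]\label{lem:stale}
For every client $i$,
\[
\norm{g_i-h_i}\le2(\delta+s)+\sqrt{\frac{NH^{(1)}}{p_iT}}
+2aq_i\Bigl(G+\delta+\frac{\norm{r_i}}N\Bigr)+\frac{a\norm\Delta}{\sqrt{p_i}} .
\]
\end{lemma}

\begin{proof}
Let $\tilde w^t$ be the global model of the last round before $t$ in which client $i$ participated, or $w^1$ if there is none. The predictable sequences $y=h_i-\nabla F_i(\tilde w)$ and $u=w-\tilde w$ satisfy
\[
y^{t+1}=(1-\chi_i^t)y^t+\chi_i^t(b_i^t+n_i^t),\qquad
u^{t+1}=(1-\chi_i^t)u^t-\eta\Delta^t,
\]
with $|y^1|^2\le NH^{(1)}$ and $u^1=0$. We have $g_i-h_i=(b_i+n_i)-y+\nabla F_i(w)-\nabla F_i(\tilde w)$, so~\eqref{eq:hold} and Lemma~\ref{lem:local} give
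\begin{equation}
\norm{g_i-h_i}\le2(\delta+s)+\frac{|y^1|}{\sqrt{p_iT}}+L\norm u .
\label{eq:split}
\end{equation}
To bound $\norm u$, take the expectation over the current round's indicators in~\eqref{eq:var}, and use $\ip un=0$:
\[
\ip u{(1-\chi_i)\Delta}=(1-p_i)\ip u{g-r_i/N}=(1-p_i)\ip u{\nabla F(w)+b-r_i/N}.
\]
Now~\eqref{eq:reset} and the Cauchy--Schwarz inequality yield
\[
\norm u^2\le2\eta q_i\Bigl(G+\delta+\frac{\norm{r_i}}N\Bigr)\norm u+\frac{\eta^2\norm\Delta^2}{p_i}.
\]
For nonnegative numbers, $x^2\le\alpha x+\gamma^2$ implies $x\le\alpha+\gamma$. Insert the resulting bound on $\norm u$ into~\eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The sum of the five terms in~\eqref{eq:main} is
\[
\cE^2=\frac{F(w^1)-F^*}{\eta T}+\frac{\beta^2avH^{(1)}}{\pmin T}+\frac{a(1+v)}Ns^2
+(1-\beta)^2\frac{av}N\sigma_g^2+\varepsilon^2(s^2+\sigma_g^2),
\]
and we must show that $G=\cO(\cE)$. Write $x\preceq y$ when $x\le y+C\cE$ for an absolute constant $C$. Put
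\[
\lambda=\sqrt{av/N},\qquad X=\lambda\max_i\norm{r_i}.
\]
By~\eqref{eq:var}, $a\norm\Delta^2\le a\norm g^2+X^2$. Lemma~\ref{lem:local} gives $\norm g\le G+\delta+s/\sqrt N$. From~\eqref{eq:small} and the definitions of $B$ and $\delta$, we therefore get
\begin{equation}
\delta\preceq\frac G7,\qquad
\sqrt a\,\norm g\preceq\frac{8G}{7\sqrt2}\le\frac56G,\qquad
(1-\beta)\lambda B\preceq\frac{8G}{7\sqrt{96}}\le\frac G8 .
\label{eq:easy}
\end{equation}
We claim that $X\preceq\frac56G$ as well. Let $i$ attain the maximum in $X$.

\medskip\noindent\emph{The case $\beta\le\frac12$.} Since $h_i^1=0$, inequality~\eqref{eq:hold} gives $\norm{h_i}\le\norm{g_i}\le B$. Thus $\norm{r_i}\le(1+\beta)B\le3(1-\beta)B$, and $X\preceq\frac38G$ by~\eqref{eq:easy}.

\medskip\noindent\emph{The case $\beta>\frac12$.} Here~\eqref{eq:small} gives $av\le\frac16$, $\beta av\le\frac1{12}$ and $\beta\lambda\le\frac14$. By convexity, $1/\pavg\le\frac1N\sum_j1/p_j=1+v$. Hence $\kappa=\beta a\sqrt{v/\pmin}$ satisfies
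\[
\kappa^2\le\frac a{24\,\pavg}\le\frac{a+av}{24}\le\frac1{36}.
\]
Because $q_i\le Nv$ and $q_i\le1/\pmin$, it follows that
\[
2\beta\lambda aq_i\le2\sqrt{av}\,\kappa\le\frac16,\qquad
\frac{2\beta aq_i}N\le2\beta av\le\frac16,\qquad
\beta\lambda\sqrt{\frac a{p_i}}\le\kappa\le\frac16 .
\]
Write $r_i=(1-\beta)g_i+\beta(g_i-h_i)$ and apply Lemma~\ref{lem:stale}. Both $\beta\lambda s$ and $\beta\lambda\sqrt{NH^{(1)}/(p_iT)}$ are at most $\cE$, so
\begin{align*}
X&\preceq(1-\beta)\lambda B+\frac\delta2+\frac16\bigl(G+\delta+X+\sqrt a\,\norm\Delta\bigr)\\
&\preceq\Bigl(\frac18+\frac1{14}+\frac4{21}+\frac5{36}\Bigr)G+\frac X3\ \le\ \frac59G+\frac X3 .
\end{align*}
The second line uses $\sqrt a\,\norm\Delta\le\sqrt a\,\norm g+X$ and~\eqref{eq:easy}. Subtracting $X/3$ proves the claim.

\medskip\noindent\emph{Descent.} By smoothness, $F(w^{t+1})\le F(w^t)-\eta\nabla F(w^t)\cdot\Delta^t+\frac12\eta^2L|\Delta^t|^2$. Take expectations and average over $t$. Since $\ip{\nabla F(w)}\Delta=G^2+\ip{\nabla F(w)}b\ge G^2-G\delta$, we obtain
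\[
G^2\le\frac{F(w^1)-F^*}{\eta T}+G\delta+\frac{a\norm g^2+X^2}2
\le\Bigl(\frac17+\frac{25}{36}\Bigr)G^2+\cO(G\cE+\cE^2).
\]
As $\frac17+\frac{25}{36}<1$, this forces $G=\cO(\cE)$.\qed

\begin{remark}\label{rem:supp}
The supplementary bound of~\cite{fedstale} has $(1-\pmin)/\pmin$ in place of $1/\pmin$ in the memory term, together with an extra term $av\sigma_g^2/(NT)$. Up to constants, this differs from our memory term only when $\pmin>\frac12$. In that case, use $|y^1|^2\le2|\nabla F(w^1)|^2+2\sigma_g^2\le4L(F(w^1)-F^*)+2\sigma_g^2$ in~\eqref{eq:split}. The initial memory then contributes
\[
\frac{\beta^2\lambda^2|y^1|^2}{p_iT}\le\frac{F(w^1)-F^*}{6\eta T}+\frac{4av\sigma_g^2}{NT},
\]
so the same proof gives that version too.
\end{remark}

\section{FedStale, Counterexamples}
\label{app:examples}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
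Take $d=1$ and $\beta=0$, so that~\eqref{eq:printed} is at most each of the modified bounds. It suffices to treat $p_i=1$, where $1/\pvar=0$ and~\eqref{eq:rates} leaves $\eta_s$ free. Indeed, for fixed $T$ both sides of the bounds are continuous in $(p_i)$ in the examples below. A strict violation therefore persists for $p_i$ slightly below $1$, and so does~\eqref{eq:rates}. In (a)--(c) the modified bound tends to $0$ as $T\to\infty$, so we only need $\E|F'(w^t)|^2$ to stay away from $0$.

(a) Let $N=K=1$, $F(w)=w^2/2$, $\sigma=0$, $w^1=1$, $\eta_c=\frac18$ and $\eta_s=16$. Then $w^{t+1}=-w^t$, so $|F'(w^t)|=1$ for all $t$.

(b) In the same example, take $\eta_s=4$ and add an independent uniform sign to each gradient. Then $w^{t+1}=(w^t\pm1)/2$, so $\E|F'(w^t)|^2\ge\frac14$ for all $t$.

(c) Let $N=K=2$, $\sigma=0$ and $F_{1,2}(w)=w^2/2\pm(w-\cos w)$, so that $L=\sigma_g=2$. Take $\eta_c=\frac1{32}$ and $\eta_s=1$. The update $g$ is a continuous function of the current model $w$. It equals $-\frac12\sin\eta_c<0$ at $w=0$ and tends to $+\infty$ with $w$, so it vanishes at some $w^\circ>0$. Started at $w^\circ$, the algorithm never moves, although $F'(w^\circ)=w^\circ\ne0$.

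(d) Let $N=1$, $K=2$ and $F(w)=(w^2+w-\sin w)/2$, with the noise of (b). Then $F'(0)=0$ and $\frac12\le F''\le\frac32$. Take $L=2$ and $\eta_c=\frac1{32}$. The mean update $m(w)$ at the model $w$ satisfies $m(0)=\frac14(1-\cos\eta_c)>0$ and $\frac14\le m'\le\frac32$. It thus has a zero $w^\circ\ne0$, independent of $\eta_s$, and we start there. The update differs from its mean by at most $2$, so for $\eta\le\frac14$,
\[
\E|w^{t+1}-w^\circ|^2\le(1-\eta/4)\,\E|w^t-w^\circ|^2+4\eta^2 .
\]
Hence $\E|w^t-w^\circ|^2\le16\eta$ for all $t$. Since $|F'(w)|\ge|w|/2$, we get $\inf_t\E|F'(w^t)|^2\ge|w^\circ|^2/16$ for all small $\eta_s$. As $T\to\infty$, the modified bound tends to $\cO(\eta_s+\sigma_g^2)$. This can be made arbitrarily small, because a single client satisfies Assumption~\ref{asm:data} with any $\sigma_g>0$.
\end{proof}

\end{document}
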